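# Planning from Rest to Rest: A Dichotomy for Concurrent Interacting Actions in Discrete Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner for a team of agents must find actions that fit together at one instant, and it must arrange such joint actions over time. We consider discrete-time domains whose laws (preconditions, concurrency conditions, effects, durations, and uninterruptible processes) are constraints from a fixed finite language over a finite set of values. Delays are written in unary, and plans begin and end at rest. In this setting, the first task determines whether the second is tractable. Suppose the language has an idempotent cyclic polymorphism, the known criterion for tractable constraint satisfaction. Then every solvable problem with $n$ variables, $d$ values and delays at most $\Delta\ge1$ has a plan of makespan at most $(n\Delta d)^2$, and a shortest plan can be found in polynomial time. This holds even if the team cannot pause anywhere between start and finish. For every other language, plan existence is PSPACE-complete. The same boundary applies to a fixed number of agents whose clocks differ by unknown offsets within a unary bound.

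## 1. Introduction

Two agents who lift a table must agree on what to do at each moment. They must also cope with time: lifting takes a while, it may be impossible to stop halfway, and one agent may start a little late. Boutilier and Brafman (2001) addressed the first difficulty by adding concurrent action lists to STRIPS. They argued that temporal issues are orthogonal to the interaction among agents. Their plans can be stretched at any point by a joint no-op, and they left execution without a global clock as a problem for further research.

Later work has treated the two difficulties mostly apart. Interacting actions can be compiled into classical planning (Furelos-Blanco & Jonsson, 2019). Durations can force actions to overlap (Cushing, Kambhampati, Mausam, & Weld, 2007), and long overlapping actions raise the complexity of planning (Rintanen, 2007). Tractable cases have been found by restricting the form of actions (Bylander, 1994; Bäckström & Nebel, 1995) or the graph of dependencies (Chen & Giménez, 2010; Brafman & Domshlak, 2013). These results leave two questions:

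1. Which kinds of interaction make planning tractable, however many agents there are and however they are connected?
2. Does the answer change once actions take time and clocks disagree?

For a single instant, the first question has a complete answer. Choosing a joint action is a constraint satisfaction problem (CSP). For each finite constraint language with constants, that problem is either polynomial or NP-complete (Bulatov, 2017; Zhuk, 2020).

This does not settle planning. We can unroll a domain into a CSP with one layer per time step (Kautz & Selman, 1996), but the number of layers may be exponential. Indeed, Horn constraints repeated over time, with boundary conditions, can simulate polynomial space (Marathe, Hunt, Rosenkrantz, & Stearns, 1998).

We show that the obstacle disappears under a condition that planning problems usually meet: the world is at rest before the plan begins and after it ends. For *every* language on the tractable side of the CSP dichotomy, quadratically many layers then suffice. For every other language, planning is PSPACE-complete even without durations. Thus no language gives an intermediate, NP-complete planning problem, unless NP equals P or PSPACE. Moreover, adding durations or uninterruptible processes with unary delays never moves a language across the boundary. Neither does bounded clock skew among a fixed number of agents. In this precise sense, time is orthogonal to interaction.

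The closest earlier results concern particular kinds of systems. A linear system of dimension $n$ can be steered from the origin to any reachable state in $n$ steps (Kalman, 1960), and dynamics over finite groups have a related shift-register structure (Kitchens, 1987). Short paths are also known in some reconfiguration problems, where one variable changes at a time (Gopalan, Kolaitis, Maneva, & Papadimitriou, 2009; Siggers, 2022; see also Kimura, 2025). In reconfiguration, every move is reversible and one can stop at every state. We assume neither property, and we assume no linear or group structure. Our tools come from the absorption theory of Barto and Kozik (2012) and its refinements (Zhuk, 2020; Barto, Brady, Bulatov, Kozik, & Zhuk, 2021).

Section 2 describes the representation. Section 3 gives the algorithm and states the results, and Section 4 illustrates them. Section 5 proves that the algorithm is sound and complete. Section 6 treats the hard languages, and Section 7 discusses the limits of the results.

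## 2. Representing Concurrent Actions and Time

We describe a domain by constraints on the histories of its variables. We first define these constraints and the plans they allow, and then the property that separates easy languages from hard ones.

### 2.1 Laws and Plans

Fix a finite set $D$ of $d\ge2$ values and a finite set $\Gamma$ of relations on $D$, called the *language*. Equality and constants may always be used. A domain has $n$ variables, which may represent fluents, the actions of agents, or auxiliary quantities. We write $v[t]$ for the value of variable $v$ at integer time $t$.

**Definition** A *law* is an expression
$$\rho(v_1[t+\delta_1],\ldots,v_r[t+\delta_r]),$$
where $\rho\in\Gamma$ and the *delays* $\delta_i$ are nonnegative integers. It must hold at every time $t$. A *problem* consists of finitely many laws, an initial condition $I$, and a goal condition $G$. Both conditions are conjunctions of constraints from $\Gamma$ on the variables, without time indices.

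Delays are written in unary. We let $\Delta$ be the largest delay, or $1$ if all delays are zero.

**Definition** An assignment $s\in D^n$ is *at rest* if the constant history with value $s$ satisfies all laws. A *plan* is a history $x:\mathbb Z\to D^n$ that satisfies all laws and for which there are times $t_0\le t_1$ such that

- $x[t]$ is a fixed assignment satisfying $I$ for all $t\le t_0$; and
- $x[t]$ is a fixed assignment satisfying $G$ for all $t\ge t_1$.

Its *makespan* is the least such $t_1-t_0$.

The two ends of a plan are necessarily at rest. Nothing similar is required in between. Any freedom left by the laws belongs to the planner.

### 2.2 Expressing Interacting and Durative Actions

A ground problem of Boutilier and Brafman has a direct translation. Use a Boolean variable for each fluent and for each individual action.

- A precondition becomes $a[t]\Rightarrow p[t]$.
- Entries of a concurrent action list become $a[t]\Rightarrow b_1[t]\vee\cdots\vee b_k[t]$ or $a[t]\Rightarrow\neg b[t]$. Laws of the second form also limit each agent to one action at a time.
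- Effects, *when* clauses and frame axioms determine $p[t+1]$ from the values at time $t$.

Auxiliary variables split long formulas into short ones. Both $I$ and $G$ say that no agent is acting. Since a joint no-op changes nothing, the rest requirement is no restriction here.

Delays give us more. If $a[t]$ means that an action of duration $\delta$ starts at $t$, its final effect is $a[t]\Rightarrow p[t+\delta]$. A condition that must hold while it runs is $a[t]\Rightarrow q[t+j]$ for $0<j<\delta$. Laws that mention no action describe processes that go on whatever the agents do. The rest requirement now says that every action has finished and every process has settled.

### 2.3 Taylor Languages

An operation $f:D^k\to D$ *preserves* a relation if applying $f$ coordinatewise to any $k$ of its tuples gives another of its tuples. It is a *polymorphism* of $\Gamma$ if it preserves every relation in $\Gamma$.

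**Definition** An operation $f$ of arity $k\ge2$ is *idempotent* if $f(a,\ldots,a)=a$ for all $a$. It is *cyclic* if $f(a_1,a_2,\ldots,a_k)=f(a_2,\ldots,a_k,a_1)$ for all arguments. The language $\Gamma$ is *Taylor* if it has an idempotent cyclic polymorphism.

This agrees with the usual definition by a theorem of Barto and Kozik (2012). Examples of such operations are minimum, maximum, the median of three values, and the sum of three bits modulo two. If $\Gamma$ is Taylor, a conjunction of constraints from $\Gamma$, with equality and constants, can be solved in polynomial time (Bulatov, 2017; Zhuk, 2020). Otherwise this task is NP-complete (Bulatov, Jeavons, & Krokhin, 2005).

## 3. Planning with Concurrent Actions and Delays

Figure 1 shows the algorithm. Unrolling a domain is standard. The new ingredient is the point at which the algorithm may give up.

> **For** $T=0,1,\ldots,(n\Delta d)^2$:
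>
> **Unrolling:** Create variables $x[0],\ldots,x[T]$. Read $x[t]$ as $x[0]$ when $t<0$, and as $x[T]$ when $t>T$.
>
> **Constraints:** Impose every law for $-\Delta\le t\le T$. Impose $I$ on $x[0]$ and $G$ on $x[T]$.
>
> **Solution:** If this CSP has a solution, return it.
>
> **Termination:** If no value of $T$ succeeds, report that there is no plan.

Figure 1: Planning from rest to rest in a Taylor language

The stopping rule comes from the following statement about directed graphs. A *loop* is an edge from a vertex to itself.

**Theorem 1** *Let $R\subseteq D^n\times D^n$ be a directed graph preserved by an idempotent cyclic operation on $D$. Suppose that $R$ has loops at $s$ and at $g$. If $g$ is reachable from $s$, then it is reachable in at most $(nd)^2$ steps.*

The bound does not depend on the operation or on how $R$ is described. It gives the positive half of our classification.

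**Theorem 2** *Fix a finite language $\Gamma$, and let delays be written in unary.*

*(a) If $\Gamma$ is Taylor, every solvable problem has a plan of makespan at most $(n\Delta d)^2$. The algorithm of Figure 1 runs in polynomial time, decides whether a plan exists, and returns one of minimum makespan.*

*(b) Otherwise, plan existence is PSPACE-complete, and the minimum makespan can be $2^{\Omega(n)}$. Both lower bounds hold already for $\Delta=1$.*

### 3.1 Planning without a Global Clock

Suppose that each of $m$ agents owns some of the variables, and call the remaining ones *world variables*. A *program* fixes a history for every owned variable. The agents' clocks run at the same rate, but agent $j$ starts late by an unknown offset $o_j$.

**Definition** A program is *robust* for a set $O\subseteq\{0,\ldots,\sigma\}^m$ if the following holds for every $o\in O$. After the histories of each agent $j$ are delayed by $o_j$, they can be completed to a plan by histories of the world variables.

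When the initial state and the actions determine the world, as in STRIPS, this says that the program succeeds under every offset vector in $O$.

**Theorem 3** *Let delays and $\sigma$ be written in unary. Consider the existence of a robust program in either of two settings:*

*(i) $O$ is listed explicitly, which covers $O=\{0,\ldots,\sigma\}^m$ for fixed $m$;*

*(ii) $O=\{0,\ldots,\sigma\}^m$, $m$ is arbitrary, and there are no world variables.*

*In both settings, the problem is polynomial if $\Gamma$ is Taylor and PSPACE-complete otherwise.*

### 3.2 Planning with Costs

A *soft law* is written like a law, but uses a function $c:D^r\to\mathbb Q_{\ge0}$ from a fixed finite set. The cost of a plan is the sum of its soft laws over all times.

Call the costs *compatible* with $\Gamma$ if, for some $k$, there is a probability distribution $\mu$ on the $k$-ary idempotent cyclic polymorphisms of $\Gamma$ such that
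$$\mathbb E_{f\sim\mu}\,c(f(a_1,\ldots,a_k))\le\frac1k\sum_{l=1}^k c(a_l)$$
for every cost function $c$ and all tuples $a_1,\ldots,a_k$. For instance, submodular costs are compatible with laws preserved by both minimum and maximum.

**Theorem 4** *Suppose the costs are compatible with $\Gamma$ and some plan has finite cost. Then some plan of minimum cost has makespan at most $(n\Delta d)^2$, where $\Delta$ also covers the soft laws. With unary delays, such a plan can be found in polynomial time.*

## 4. Examples of Tractable Domains

Consider two agents raising a table onto a shelf. Agent $i$ owns the height $h_i\in\{0,\ldots,H\}$ of its side, where $H\ge2$. The table is too heavy to hold still in midair. Let $\phi(0)=0$, $\phi(H)=H$, and $\phi(c)=c+1$ otherwise. The laws are
$$\phi(h_i[t])\le h_i[t+1]\le h_i[t]+1,\qquad |h_1[t]-h_2[t]|\le1 .$$
Each is preserved by maximum, so the language is Taylor.

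Only the floor and the shelf are at rest, and no plan can be paused once lifting has begun. A history leading from floor to shelf is a plan exactly when both sides rise steadily and start at most one tick apart. Hence a simultaneous start is robust for $\sigma=1$, while no program is robust for $\sigma=2$.

For a less special example, take STRIPS actions with positive preconditions and one effect each, with one agent per action. The sequential version of this class is tractable (Bylander, 1994). Now allow durations, positive conditions during execution, and requirements that certain adding actions occur concurrently or at given delays. Encode a deletion as permission for a fluent to become false; a deleting action whose permission is unused can be dropped. Every law is then a clause with at most one negative literal. Such clauses are preserved by maximum, so Theorem 2(a) applies.

Finally, let $D=\{0,1,\bot\}$, where $\bot$ means that a device is disengaged. Let $f$ return $\bot$ if any of its three arguments is $\bot$, and their sum modulo two otherwise. This operation preserves the relation "$u+v+w=0$ unless one of them is disengaged." It also preserves "if $u$ is disengaged, then so is $v$ or $w$." Our results therefore cover domains that mix linear dynamics with logical conditions on when those dynamics apply.

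## 5. Soundness and Completeness

Soundness is immediate: a solution of the unrolled CSP, extended constantly in both directions, is a plan. Completeness rests on Theorem 1, whose proof has three elements.

1. Certain sets of states, called absorbing sets, are always close to both $s$ and $g$.
2. Some absorbing set $M$ has no smaller absorbing set, and any two of its states are joined by walks of one common length.
3. That length can be taken to be at most $\log_2|M|$.

### 5.1 Absorbing Sets

Let $f$ be the cyclic operation of Theorem 1. Consider the algebras on $D$ whose operations are compositions of $f$ and which still have a cyclic term operation. Choose one, $\mathbf D$, whose set of term operations is minimal. Such a *minimal Taylor algebra* exists (Barto et al., 2021, Proposition 5.2).

Every nonempty relation preserved by $f$ is a subalgebra of a power of $\mathbf D$. All algebras below are finite, nonempty, and obtained from $\mathbf D$ by powers, subalgebras and quotients. We write $Y\le X$ when $Y$ is a subalgebra of $X$. Singletons are subalgebras by idempotence. So is every nonempty relation defined from subalgebras by conjunction and existential quantification.

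**Definition** A subalgebra $K\le X$ *absorbs* $X$, written $K\lhd X$, if there is a ternary term operation $\tau$ with $\tau(a,b,c)\in K$ whenever $a,b,c\in X$ and at least two of them lie in $K$. We call $\tau$ a *witness*. The algebra $X$ is *absorption-free* if it has no proper absorbing subalgebra.

A relation $P\le X\times Y$ is *subdirect* if it projects onto both $X$ and $Y$. It is *linked* if it is also connected as a bipartite graph. We write $K+P$ for the image of $K$ under $P$, and $L-P$ for the preimage of $L$. The projection to coordinate $i$ is $\mathrm{pr}_i$.

We use three published facts. The numbering is that of Barto et al. (2021), and the last two build on Barto and Kozik (2012) and Zhuk (2020).

- **(A)** Subalgebras, finite powers and quotients of a minimal Taylor algebra are minimal Taylor. In such algebras, $K\lhd L\lhd X$ implies $K\lhd X$ (Section 5).
- **(B)** If $X$ is absorption-free, the only linked $P\le X\times X$ is $X\times X$ (Corollary 4.5).
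- **(C)** If $P\le X\times Y$ is subdirect and $Y$ is absorption-free, then $\{x:\{x\}\times Y\subseteq P\}$ is empty or absorbs $X$ (Proposition 4.3).[^1]

[^1]: The proposition assumes only that $Y$ has no proper subalgebra that absorbs with a binary witness. A binary witness becomes a ternary one when a dummy argument is added.

Several consequences will be used freely. If $K\lhd X$ and $Y\le X$ meets $K$, then $K\cap Y\lhd Y$. If $K\lhd X$ and $P\le X\times Y$ is subdirect, then $K+P\lhd Y$. In both cases the same witness works. In particular, absorption passes to images and preimages under surjective homomorphisms, so homomorphic images of absorption-free algebras are absorption-free. By (A), a minimal absorbing subalgebra is absorption-free.

The next lemma records two further standard consequences.

**Lemma 1** *(a) If $K_1,\ldots,K_r\lhd X$ intersect pairwise, their intersection is nonempty and absorbs $X$.*

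*(b) If $X$ and $Y$ are absorption-free and $P\le X\times Y$ is linked, then $P=X\times Y$.*

**Proof** (a) Restricting one coordinate at a time and applying (A) gives $K_1\times\cdots\times K_r\lhd X^r$. A witness $\tau$ for this product is a witness for every $K_i$, and hence for any nonempty intersection of them. For $r\ge3$, use induction to choose $a_l\in\bigcap_{i\ne l}K_i$ for $l=1,2,3$. Then $\tau(a_1,a_2,a_3)$ lies in every $K_i$.

(b) The relation "having a common neighbor in $X$" is a linked relation on $Y$, so it is full by (B). Suppose that every $j$ elements of $Y$ have a common neighbor, where $j\ge2$, and fix $b_1,\ldots,b_{j-1}\in Y$. Consider the pairs $(y,y')$ such that $y,y',b_1,\ldots,b_{j-1}$ have a common neighbor. They form a reflexive subalgebra containing $Y\times\{b_1\}$. This relation is linked, and so is full by (B). Thus every $j+1$ elements have a common neighbor.

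It follows that some $x\in X$ is adjacent to all of $Y$. By (C), the set of such $x$ absorbs $X$, and so equals $X$. ∎

### 5.2 Detecting Absorbing Sets by Pairs of Coordinates

A chain of subalgebras of $D^n$ can be exponentially long. We show, however, that a subalgebra cannot grow into a new absorbing set unless this is visible on two coordinates. Lemmas 2 and 3 are variants of a theorem of Barto, Kozik and Willard (2012) on constant tuples. We prove the forms that we need.

**Lemma 2** *Let $C\le Y\times Y$ contain a directed cycle. Suppose a ternary term operation $\tau$ returns an edge of $C$ whenever two of its arguments are edges of $C$ and the remaining one has the form $(y,y)$ with $y\in Y$. Then $C$ has a loop.*

**Proof** Choose a minimal subalgebra $Z\le Y$ that contains a cycle of $C$, and work inside $Z$. Let $a$ lie on a cycle of length $q$. Make three copies of the walk that goes around this cycle three times. Insert one pause in each copy, as its first, second and third step, respectively. Applying $\tau$ to the three copies gives a closed walk at $a$ of length $3q+1$. Since $q$ and $3q+1$ are coprime, there are closed walks at $a$ of every sufficiently large length.

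Let $Z_j\le Z$ be the set of endpoints of walks of length $j$ from $a$. For large $j$ it contains the whole cycle, so $Z_j=Z$ by minimality. If $|Z|>1$, there is therefore a $j$ with $Z_j\ne Z$ and $Z_{j+1}=Z$. Every vertex of $Z_j$ then has a predecessor in $Z_j$. Hence $Z_j$ contains a cycle, contrary to minimality. Thus $Z=\{a\}$, and $a$ has a loop. ∎

**Lemma 3** *Let $X\le D^n$, let $K\lhd X$, and let $Y\le X$ be absorption-free. If $\mathrm{pr}_iK=\mathrm{pr}_iY$ for all $i$, then $Y\subseteq K$.*

**Proof** Let $X_j,K_j,Y_j$ denote the projections to the first $j$ coordinates. We show $Y_j\subseteq K_j$ by induction on $j$. The case $j=1$ is given.

Write elements of $Y_{j+1}$ as $(u,v)$, where $v$ is the last coordinate. Define a graph $C$ on $Y_{j+1}$ by placing an edge from $(u,v)$ to $(u',v')$ when $(u,v')\in K_{j+1}$.

Every vertex $(u,v)$ has a successor. Indeed, $u\in K_j$ by induction, so $(u,v')\in K_{j+1}$ for some $v'$. This value $v'$ also occurs in coordinate $j+1$ of $Y$. Consequently $C$ contains a cycle.

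Since $Y_{j+1}\subseteq X_{j+1}$, a witness for $K_{j+1}\lhd X_{j+1}$ satisfies the hypothesis of Lemma 2. So $C$ has a loop, which means that $K_{j+1}$ meets $Y_{j+1}$. Their intersection absorbs the absorption-free algebra $Y_{j+1}$, and therefore equals it. ∎

**Lemma 4** *Let $Y\le X\le D^n$, where $n\ge2$, and suppose that $Y$ and $X$ have the same projection to every pair of coordinates. Then $Y$ meets every $K\lhd X$.*

**Proof** We may take $K$ to be a minimal absorbing subalgebra. Then each $B_i=\mathrm{pr}_iK$ is absorption-free and absorbs $\mathrm{pr}_iX=\mathrm{pr}_iY$. The sets $\{y\in Y:y_i\in B_i\}$ therefore absorb $Y$. They intersect pairwise, because any two coordinates of a tuple in $K$ also occur together in a tuple of $Y$.

By Lemma 1(a), their intersection contains a minimal absorbing subalgebra $N$ of $Y$. Now $\mathrm{pr}_iN$ absorbs $\mathrm{pr}_iY$ and is contained in $B_i$. It thus absorbs $B_i$, so $\mathrm{pr}_iN=B_i$. Lemma 3 gives $N\subseteq K$. ∎

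### 5.3 Reaching an Absorbing Set

We now fix $R$, $s$ and $g$ as in Theorem 1. The theorem is trivial for $n=1$, so assume $n\ge2$.

Let $S$ be the set of states that lie on walks from $s$ to $g$. Using the two loops, we can pad these walks so that any state of $S$ appears in the middle of a walk of one fixed length. Hence $S$ is a subalgebra. From now on, we restrict $R$ to $S$. Every state has a predecessor and a successor in $S$, so all powers of $R$ are subdirect.

**Lemma 5** *Let $K\lhd S$. There is a walk from $s$ to some state of $K$, and a walk from some state of $K$ to $g$, each of length at most $\binom n2(d^2-1)$.*

**Proof** Let $F_t=\{s\}+R^t$. These subalgebras increase with $t$, because $s$ has a loop. Let $\ell$ be the least index for which $F_\ell$ meets $K$. For $1\le t\le\ell$, put
$$K_t=F_t\cap(K-R^{\ell-t}).$$
This set is nonempty. It absorbs $F_t$, since $K-R^{\ell-t}\lhd S$. It is disjoint from $F_{t-1}$, since otherwise $F_{\ell-1}$ would meet $K$.

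By Lemma 4, some projection of $F_t$ to a pair of coordinates is strictly larger than the corresponding projection of $F_{t-1}$. Each of the $\binom n2$ projections starts with one element and has at most $d^2$. This bounds $\ell$. Reversing all edges proves the statement about $g$. ∎

### 5.4 Crossing an Absorbing Set

The two walks of Lemma 5 need not meet. We next find an absorbing set within which they can be joined quickly. For $M\subseteq S$, let $R_M=R\cap(M\times M)$. Call $M$ *smooth* if each of its states has a predecessor and a successor in $M$. The following argument adapts one used by Barto and Kozik (2012) for smooth digraphs.

**Lemma 6** *There are a smooth, absorption-free $M\lhd S$ and an integer $N\ge1$ such that $R_M^N=M\times M$.*

**Proof** Choose $N\ge1$ so that every state of $S$ has a walk of length exactly $N$ to $g$. The loop at $g$ makes this possible. Let $M$ be minimal among the smooth absorbing subalgebras of $S$, a family that contains $S$ itself. Let $\tau$ witness $M\lhd S$.

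We first show that $P=R_M^N$ is linked. Call a sequence of $N$ forward edges followed by $N$ backward edges a *zigzag*. Given $a,b\in M$, there is a zigzag $\pi$ in $S$ from $a$ through $g$ to $b$. By smoothness, there are also zigzags in $M$, say $\alpha$ from $a$ to itself and $\beta$ from $b$ to itself. The three zigzags
$$\tau(\pi,\alpha,\alpha),\qquad \tau(\beta,\pi,\alpha),\qquad \tau(\beta,\beta,\pi)$$
lie in $M$ by absorption. They lead from $a$ to $\tau(b,a,a)$, then to $\tau(b,b,a)$, and then to $b$. Hence $P$ is linked.

Now suppose that $K\lhd M$ is proper. Starting from $K$, take images under $R_M$ for $N$ steps, then preimages for $N$ steps, and repeat. Every set obtained absorbs $M$. Since $P$ is linked, each complete round strictly enlarges a proper subset, so the sequence reaches $M$.

Let $L$ be the set just before $M$ is first reached. Then $L\lhd M$ is proper, and either $L+R_M=M$ or $L-R_M=M$. Thus every state of $L$ has a predecessor in $L$, or every state of $L$ has a successor in $L$. In either case $L$ contains a cycle.

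Let $L^\circ$ consist of the states on two-way infinite walks inside $L$. This is a nonempty smooth subalgebra. It also absorbs $M$. Indeed, every state of $M$ lies on a two-way infinite walk inside $M$. A witness for $L\lhd M$, applied to two walks in $L$ and one in $M$, gives a walk in $L$. By (A) we obtain $L^\circ\lhd S$, contrary to the minimality of $M$.

Therefore $M$ is absorption-free, and (B) gives $P=M\times M$. ∎

The number $N$ may be very large. To replace it by a small one, we show that if $M$ remembers anything for $k$ steps, then it has a shift register with $k+1$ independent cells as a quotient.

**Lemma 7** *For the set $M$ of Lemma 6, $R_M^k=M\times M$ when $k=\lfloor\log_2|M|\rfloor$.*

**Proof** All walks in this proof lie in $M$. Suppose that $R_M^k\ne M\times M$. By (B), this relation is not linked. The equivalence relation generated by "having a common $k$-step successor" is therefore a proper congruence of $M$. Extend it to a maximal proper congruence, and let $\varphi_0:M\to Q$ be the quotient map. Then $|Q|\ge2$, and the only congruences of $Q$ are equality and the full relation.

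For $0\le j\le k$, define $\varphi_j(x)=\varphi_0(y)$, where $y$ is any state with a walk of length $j$ to $x$. Such a state exists by smoothness. Any two choices have a common $k$-step successor, obtained by continuing from $x$, so the definition is unambiguous. Each $\varphi_j$ is a surjective homomorphism onto $Q$.

Let $J_j\le Q^{j+1}$ be the image of $M$ under $(\varphi_0,\ldots,\varphi_j)$. Both $Q$ and the $J_j$ are absorption-free. For $1\le j\le k$, regard $J_j$ as a subdirect relation between $J_{j-1}$ and $Q$. Sharing a neighbor in $J_{j-1}$ generates a congruence on $Q$. We claim that it is full.

If not, it is equality, and there is a function $h$ with
$$\varphi_j(x)=h(\varphi_0(x),\ldots,\varphi_{j-1}(x))\quad\text{for all }x\in M .$$
Take any walk $x_0,\ldots,x_T$ with $T\ge\max(N,j)$, and put $q_t=\varphi_0(x_t)$. Since $\varphi_i(x_t)=q_{t-i}$ for $i\le\min(k,t)$, we have
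$$q_{t-j}=h(q_t,q_{t-1},\ldots,q_{t-j+1})\qquad(j\le t\le T).$$
The last state $x_T$ determines $q_T,\ldots,q_{T-j+1}$. By this recurrence, it determines all earlier values, including $q_0$. But $R_M^T=M\times M$ by Lemma 6 and smoothness. We can therefore choose $x_0$ freely while keeping $x_T$ fixed. This contradicts $|Q|\ge2$ and proves the claim.

Thus $J_j$ is linked, and Lemma 1(b) gives $J_j=J_{j-1}\times Q$. It follows that $J_k=Q^{k+1}$. Hence $|M|\ge2^{k+1}$, contrary to the choice of $k$. ∎

**Proof of Theorem 1** Take $M$ from Lemma 6. By Lemma 5, there are short walks from $s$ to some $a\in M$ and from some $b\in M$ to $g$. By Lemma 7, there is a walk from $a$ to $b$ of length at most $\log_2|M|\le n\log_2d$. The total length is at most
$$n(n-1)(d^2-1)+n\log_2d\le(nd)^2 . \qquad ∎$$

### 5.5 From Walks to Plans

We associate a *window graph* with each problem. Its vertices are the tuples $(x[0],\ldots,x[\Delta-1])\in D^{n\Delta}$. For each tuple $(x[0],\ldots,x[\Delta])$ that satisfies the laws at $t=0$, it has an edge from the first $\Delta$ entries to the last $\Delta$ entries. Every polymorphism of $\Gamma$ that is idempotent preserves this graph. An assignment $s$ is at rest exactly when the constant window $\bar s=(s,\ldots,s)$ has a loop.

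A plan from $s$ to $g$ gives a walk from $\bar s$ to $\bar g$. Conversely, if $s$ and $g$ are at rest and satisfy $I$ and $G$, a walk of length $T$ from $\bar s$ to $\bar g$ extends to a plan of makespan at most $T$.

**Proof of Theorem 2(a)** If a plan exists, apply Theorem 1 to the window graph and the two ends of that plan. This gives a plan of makespan at most $(n\Delta d)^2$. The CSP built for $T$ in Figure 1 is solvable exactly when there is a plan of makespan at most $T$. It has polynomial size and uses only $\Gamma$, equality and constants. The theorem of Bulatov and Zhuk therefore solves it in polynomial time. ∎

**Proof of Theorem 3** In setting (i), keep one copy of the owned variables. For each $o\in O$, make a copy $w^o$ of every world variable $w$, together with copies of the laws, $I$ and $G$. In the laws for $o$, replace $w[t+\delta]$ by $w^o[t+\delta+\sigma]$. If agent $j$ owns $y$, replace $y[t+\delta]$ by $y[t+\delta+\sigma-o_j]$. The plans of this new problem are exactly the robust programs together with one completion for each $o$. The new problem has polynomial size and uses the same language.

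In setting (ii), a law of arity $r$ mentions at most $r$ agents. It therefore has at most $(\sigma+1)^r$ different shifted versions, and we impose all of them. Since $\Gamma$ is fixed, this again gives a problem of polynomial size.

Theorem 2 now gives both upper bounds. Hardness follows from Theorem 2(b), proved in Section 6, by taking $\sigma=0$ and letting one agent own every variable. ∎

**Proof of Theorem 4** Costs are nonnegative multiples of a fixed rational, so a plan of minimum cost exists. Let $s$ and $g$ be its ends. Give each edge of the window graph the cost of the soft laws at $t=0$. The loops at $\bar s$ and $\bar g$ have cost zero, because the plan has finite cost.

Let $R^*$ consist of the edges on minimum-cost walks from $\bar s$ to $\bar g$. It contains both loops. The cost of an edge in $R^*$ is the difference between the minimum costs of reaching its two ends from $\bar s$. Hence every walk from $\bar s$ to $\bar g$ in $R^*$ has minimum cost.

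Take any $k$ edges of $R^*$. Pad their minimum-cost walks with the two loops, so that the walks have equal length and the chosen edges occupy the same position. Applying $f\sim\mu$ to these walks gives a walk from $\bar s$ to $\bar g$ whose expected cost is at most the minimum. Every $f$ in the support of $\mu$ must therefore give a minimum-cost walk. Such an $f$ thus preserves $R^*$, and Theorem 1 gives the bound on makespan.

To find the plan, unroll to this bound and require every soft law to vanish on the two constant ends. The zero set of each cost function is preserved by the support of $\mu$, by compatibility and nonnegativity. We obtain a valued CSP over a fixed language with constants, for which $\mu$ is a cyclic fractional polymorphism. Such a problem is polynomial whenever its feasibility problem is (Kolmogorov, Krokhin, & Rolínek, 2017). Feasibility is polynomial by the theorem of Bulatov and Zhuk. ∎

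## 6. The Remaining Languages

We now prove Theorem 2(b). For any language, we can guess the two rest assignments and then a walk in the window graph, one vertex at a time. Plan existence is therefore in PSPACE.

Suppose that $\Gamma$ is not Taylor. We use the standard source of hardness for such languages (Bulatov et al., 2005; Barto & Kozik, 2012). There are an integer $e$ and disjoint nonempty sets $E_0,E_1\subseteq D^e$ with the following property. Every idempotent polymorphism preserves $E_0\cup E_1$ and acts on its two blocks as a projection.

Read a tuple in $E_b$ as a code for the bit $b$. The encoding of any Boolean relation is then preserved by all idempotent polymorphisms. By Geiger's (1968) theorem, it can be defined from $\Gamma$, equality and constants by conjunction and existential quantification.

We reduce from propositional STRIPS plan existence, which is PSPACE-complete (Bylander, 1994). Introduce Boolean variables for the fluents and actions. Build a circuit that, from their values at time $t$, checks that at most one action is chosen and that its preconditions hold. The circuit also computes the next fluent values, leaving them unchanged if no action is chosen.

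Give each gate a variable. Add laws that define the gates, require the check to succeed, and copy the computed values to time $t+1$. These laws have arity at most three and delays at most one. The conditions $I$ and $G$ specify the initial state and the goal, with no action chosen.

Now replace every Boolean variable by $e$ variables restricted to $E_0\cup E_1$. Replace every law by its definition over $\Gamma$, treating the quantified variables as new auxiliary variables. Any plan of the resulting problem decodes to a STRIPS plan.

Conversely, encode a STRIPS plan using one fixed representative of each $E_b$, the same representatives being used in $I$ and $G$. Choose the auxiliary values of each law as a fixed function of that law's arguments. They are then constant in the distant past and in the distant future, so the encoded history is a plan. This proves PSPACE-hardness.

For the bound on makespan, apply the same construction to a single action that increments a $k$-bit counter. The circuit has $O(k)$ gates, so $n=O(k)$. Reaching the largest counter value from zero takes $2^k-1$ steps. ∎

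## 7. Concluding Remarks

For domains described by a fixed finite language, the line between tractable and intractable planning from rest to rest is the line already drawn for choosing a single joint action. On the tractable side, a planner needs only a constraint solver and a quadratic horizon. It need not be able to pause, reverse, or serialize the actions of the team.

Rest is needed at both ends of Theorem 1. Take rings of Boolean cells with distinct prime lengths $p_1,\ldots,p_k$, and let every ring rotate by one cell at each tick. A single action places a token in the first cell of every ring, and tokens in the same cell merge. The transition relation is preserved by maximum, and the empty state has a loop.

Let the goal be a token in the last cell of every ring and nowhere else. It is reached only when the time since each use of the action is a positive multiple of every $p_i$. This takes $\prod_ip_i$ steps, which for the first $k$ primes is superpolynomial in the number of cells. Reversing the edges shows that a loop at the goal alone is also insufficient.

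Some questions remain open. Delay lines show that the horizon can be linear in $n\Delta$, and we do not know whether the quadratic bound can be reduced to match. Our algorithm is only pseudo-polynomial when delays are written in binary. We have not treated dense time, drifting clocks, or unbounded offsets. Finally, our hardness result lets a relation of $\Gamma$ be applied to any variables. Restricting where relations may occur, for instance by allowing only irreversible effects, leads to finer classes. Theorem 2(a) still applies to these classes, but it need not describe all of their tractable cases.
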